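# Product order multigrid preconditioners for the distributed control of the heat equation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The reduced Hessian of the space-time distributed control problem for the heat equation can be preconditioned by coarsening in space, in time, or in both. We ask what is gained by using the three strategies together, and how many coarse unknowns a prescribed quality requires. We consider cG(1)dG($r$) discretizations, $r\ge0$, on uniformly refined grids in a convex polygon or polyhedron, with a small regularization parameter $\beta$. For a coarse time step $\tau$ and a coarse mesh size $H\le\beta^{1/4}$, a signed sum of the three preconditioners has relative error $O(\min(\tau,\sqrt\beta)H^2/\beta)$. Thus the errors in space and time multiply rather than add. The bound is sharp if the time grid is properly coarsened, $H^2\le\tau$, and the spatial coarsening factor is large enough. A multigrid version attains the order of semi-coarsening in space with a number of coarse unknowns that is bounded independently of the number of time steps. For sufficiently fine grids, and preconditioners equal to $\beta^{-1}I$ off their coarse space, we also prove lower bounds on the size of that space. Our construction has optimal size among all families of coarse grids in three dimensions. In two dimensions it is within two logarithmic factors of the best possible coarse space.

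**KEYWORDS**

Multigrid; PDE-constrained optimization; parabolic equations; semi-coarsening; combination technique

## 1. Introduction

We study preconditioners for the optimal control problem

$$\min_{y,u}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\beta2\|u\|_{L^2(Q)}^2 \tag{1}$$

subject to

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0. \tag{2}$$

Here $Q=\Omega\times(0,T)$, and $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polygon or polyhedron. A forcing term or a nonzero initial value can be absorbed into $y_d$.

One may precondition either the full optimality system [13, 17] or the reduced Hessian $G=\beta I+K^*K$, where $K$ is the discrete control-to-state operator. We take the second route. Each multiplication by $G$ costs two parabolic solves, so we want an accurate approximation of $G^{-1}$ that uses only coarse problems. Such methods go back to Hackbusch [10] and to multilevel solvers for regularized ill-posed problems [12, 18, 11, 3].

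Drăgănescu and Hajghassem [4] developed them for (1)–(2), with time step $k$ and mesh size $h$. They proved that the two-grid preconditioner lies within spectral distance

$$C\beta^{-1}(k+h^2)\qquad\text{or}\qquad C\beta^{-1}h^2 \tag{3}$$

of the Hessian when these quantities are small. The first bound is for coarsening in space and time (MGST) with cG(1)dG(0). The second is for coarsening in space only (MGSO) with cG(1)dG($r$). They also conjectured the order $k^2+h^2$ for MGST with cG(1)dG(1). There is thus a trade-off: MGSO is insensitive to $k$, but every coarse level retains all the time steps. Coarsening in time only (MGTO) is mentioned in [4] and set aside as unlikely to be efficient.

Is this trade-off necessary if the three strategies may be used together? We show that it is not. The basic object is the signed sum MGSO + MGTO − MGST of the three approximate inverses.

This formula is an instance of the combination technique of Griebel, Schneider and Zenger [9], and the simultaneous use of several semi-coarsened grids in multigrid is due to Mulder [15]. Space-time sparse grids are known to remove the cost of the time dimension for solutions with bounded mixed derivatives [8, 7]. The combination technique has also been analyzed for the wave equation [5] and for control under uncertainty [16]. These works approximate individual solutions under regularity assumptions. A preconditioner acts on arbitrary residuals, so we need an estimate in the operator norm of $L^2(Q)$. For $K$ the required product estimate is false (Remark 2). We show that it is true for $K^*K$, with the absolute constant 6 (Proposition 3.3).

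Our first contribution is the resulting bound for the signed sum (Theorem 3.1). With coarsening factors of two it replaces (3) by

$$C\beta^{-1}kh^2$$

for every $r\ge0$, provided $4h^2\le\sqrt\beta$ and the bound is small. Theorem 3.2 identifies a range of grids in which the product order cannot be improved.

Our second contribution concerns the number of coarse unknowns needed for a spectral distance $\varepsilon$ (Theorems 3.8 and 3.9). Up to constants, and in units of $T\beta^{-(d+2)/4}$, the results are as follows.

| | $d=2$ | $d=3$ |
|---|---|---|
| Sufficient for our multigrid preconditioner | $\varepsilon^{-1}\ln^2(1/\varepsilon)$ | $\varepsilon^{-3/2}$ |
| Necessary with one coarse grid | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| Necessary with any family of coarse grids | $\varepsilon^{-1}\ln(1/\varepsilon)$ | $\varepsilon^{-3/2}$ |
| Necessary with any coarse space | $\varepsilon^{-1}$ | $\varepsilon^{-5/4}$ |

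All entries assume the grids and the range of $\beta$ specified in Section 2.1. The lower bounds also assume that $\varepsilon$ is small, that the finest grid is fine enough in terms of $\varepsilon$ and $\beta$, and that the preconditioner equals $\beta^{-1}I$ off its coarse space, as those in [4] do.

Section 2 describes the discretization and separates its temporal and spatial parts. Section 3 contains the preconditioners and their analysis. Section 4 treats inexact coarse solves and cost, and Section 5 lists the remaining questions.

## 2. Problem description and background

### 2.1. The cG(1)dG($r$) discretization

The spatial meshes form a nested, shape-regular simplicial family with sizes $2^{-p}h_*$, $p\ge0$. They are obtained by uniform refinement of an initial mesh that has an interior vertex. The time grids are uniform, with steps $2^{-p}T$. We assume

$$0<\sqrt\beta\le\min(T,h_*^2). \tag{4}$$

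Positive constants $c,C$ depend only on $\Omega$, the family of spatial meshes, and $r$. In particular, they do not depend on $\beta$ or $T$. We write $(\cdot,\cdot)$ for $L^2$ inner products and $\|\cdot\|$ for the associated norms and operator norms.

Let $V^h$ be the space of continuous piecewise linear functions, and let $V_0^h$ consist of those vanishing on $\partial\Omega$. Let $S_k$ contain the functions that are polynomials of degree at most $r$ on each $I_m=(t_{m-1},t_m]$, where $t_m=mk$. The control spaces are $\mathcal U=L^2(Q)$ and $\mathcal U_{k,h}=S_k\otimes V^h$, and $\pi_{k,h}$ is the orthogonal projection onto $\mathcal U_{k,h}$.

Following [14], for $u\in\mathcal U$ we define $y=K_{k,h}u\in S_k\otimes V_0^h$ by

$$\sum_m\int_{I_m}(\partial_ty,\varphi)\,dt+\sum_m([y]_{m-1},\varphi^+_{m-1})+(\nabla y,\nabla\varphi)=(u,\varphi)\quad\forall\varphi\in S_k\otimes V_0^h. \tag{5}$$

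Here $\varphi_m^+$ is the right limit at $t_m$, $[y]_m$ is the jump, and $[y]_0=y_0^+$. We regard

$$G_{k,h}=\beta I+K_{k,h}^*K_{k,h} \tag{6}$$

as an operator on all of $\mathcal U$. Since $K_{k,h}=K_{k,h}\pi_{k,h}$, it is the discrete reduced Hessian on $\mathcal U_{k,h}$ and equals $\beta I$ on $\mathcal U_{k,h}^\perp$.

### 2.2. Separating time and space

Let $J_{\rm ex}w(t)=\int_0^tw$. Its dG($r$) approximation $\eta=J_kw\in S_k$ is given by

$$b_k(\eta,\psi):=\sum_m\int_{I_m}\eta'\psi\,dt+\sum_m[\eta]_{m-1}\psi_{m-1}^+=(w,\psi)\qquad\forall\psi\in S_k.$$

Let $B_{\rm ex}$ be the inverse of the Dirichlet operator $-\Delta$, and let $B_h:L^2(\Omega)\to V_0^h$ be its Galerkin approximation, as in [19]. We call a bounded operator $J$ *accretive* if $(Jw,w)\ge0$ for all $w$.

**Lemma 2.1.** *The operator $J_k$ is accretive, $B_h$ is symmetric positive semidefinite, and*

$$\|J_k-J_{\rm ex}\|\le Ck,\qquad\|B_h-B_{\rm ex}\|\le Ch^2. \tag{7}$$

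*Proof.* The statements about $B_h$ are standard on convex domains [2]. For $\eta=J_kw$ we have
$$2(J_kw,w)=2b_k(\eta,\eta)=\eta(T)^2+\sum_m[\eta]_{m-1}^2\ge0.$$
Testing with the indicator functions of the intervals gives $\eta(t_m)=J_{\rm ex}w(t_m)$. Hence the error on $I_m$ is a bounded linear function of $w|_{I_m}$ alone. Scaling to the unit interval bounds its $L^2(I_m)$-norm by $Ck\|w\|_{L^2(I_m)}$. $\square$

Now let $J$ be any accretive operator on $L^2(0,T)$, and let $B$ be any bounded, symmetric, coercive operator on $L^2(\Omega)$. Both act on $\mathcal U$, where every temporal operator commutes with every spatial one. The sum $J+B$ is coercive, hence invertible. Define

$$X=J(J+B)^{-1},\qquad Y=B(J+B)^{-1}=I-X,\qquad K(J,B)=BX=YJ. \tag{8}$$

Thus $K(J,B)$ is the parallel sum [1] of $J$ and $B$.

Given two operators of each kind, $J_0,J_1$ and $B_0,B_1$, the subscript $ab$ will refer to the pair $(J_a,B_b)$. We set $\delta J=J_1-J_0$ and $\delta B=B_1-B_0$.

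**Lemma 2.2.** *We have $\|X\|\le1$, $\|Y\|\le1$, and*

$$K_{a1}-K_{a0}=X_{a0}\,\delta B\,X_{a1}=X_{a1}\,\delta B\,X_{a0}, \tag{9}$$

$$K_{1b}-K_{0b}=Y_{0b}\,\delta J\,Y_{1b},\qquad J_0(X_{1b}-X_{0b})=X_{0b}\,\delta J\,Y_{1b}. \tag{10}$$

*Proof.* Since $(Jv,Bv)=(JB^{1/2}v,B^{1/2}v)\ge0$, we have $\|(J+B)v\|^2\ge\|Jv\|^2+\|Bv\|^2$. This gives the norm bounds.

For (9), apply the resolvent identity, in either order, to $K=J-J^2(J+B)^{-1}$. Applied to $X=I-B(J+B)^{-1}$, the same identity gives
$$X_{1b}-X_{0b}=(J_0+B_b)^{-1}\,\delta J\,Y_{1b}.$$
Multiplying on the left by $B_b$ or by $J_0$ yields (10). $\square$

In particular,

$$\|K_{11}-K_{00}\|\le\|\delta J\|+\|\delta B\|,\qquad\|K(J,B)u\|\le\|Bu\|. \tag{11}$$

Therefore $K(J,B)$ extends by continuity to positive semidefinite $B$, and (11) remains valid.

Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $V_0^h$ with $B_h\phi_n=\lambda_n^{-1}\phi_n$ and $\lambda_1\le\lambda_2\le\cdots$.

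**Lemma 2.3.** *We have $K_{k,h}=K(J_k,B_h)$. This operator vanishes on $L^2(0,T)\otimes(V_0^h)^\perp$, and*

$$K_{k,h}(w\otimes\phi_n)=\big((I+\lambda_nJ_k)^{-1}J_kw\big)\otimes\phi_n. \tag{12}$$

*Proof.* The operator $K_{k,h}$ vanishes on the stated space by (5). So does $K(J_k,B_h)$, by (11) and $\ker B_h=(V_0^h)^\perp$. For $u=w\otimes\phi_n$, equation (5) is solved by $\eta\otimes\phi_n$ with $\eta=J_k(w-\lambda_n\eta)$. This is (12), and (8) gives the same value. $\square$

## 3. The multigrid preconditioners

Fix the finest grid $(k,h)$ and write $G=G_{k,h}$. The spectral distance [3] between symmetric positive definite operators is

$$d_\sigma(A,A')=\sup_{u\ne0}\left|\ln\frac{(Au,u)}{(A'u,u)}\right|.$$

It is unchanged when both operators are inverted. A signed sum of inverses need not be definite, so we also use the norm $\|E\|_G=\|G^{1/2}EG^{1/2}\|$. If $W$ is symmetric and $\|W-G^{-1}\|_G\le1/2$, then $W$ is positive definite and

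$$d_\sigma(W,G^{-1})\le2\|W-G^{-1}\|_G. \tag{13}$$

A *preconditioner with coarse space* $\mathcal Z\subset\mathcal U_{k,h}$ is a symmetric positive definite operator $W$ that equals $\beta^{-1}I$ on $\mathcal Z^\perp$. Nothing else is assumed about its action on $\mathcal Z$. This class contains the two-grid preconditioners of [4], their multigrid versions whenever these are definite, and preconditioners built from the dominant eigenvectors of $G$. Since $W=G^{-1}$ on $\mathcal U_{k,h}^\perp$, distances may be computed on either $\mathcal U$ or $\mathcal U_{k,h}$.

### 3.1. The three-grid preconditioner

Let $\tau\ge k$ and $H\ge h$. By the remark following (6), the restriction of $G_{\tau,H}$ to $\mathcal U_{k,h}$ is the two-grid operator of [4] for the coarse grid $(\tau,H)$. We define

$$W_{\tau,H}=G_{k,H}^{-1}+G_{\tau,h}^{-1}-G_{\tau,H}^{-1},\qquad\gamma(\tau,H)=\frac{\min(\tau,\sqrt\beta)\,H^2}{\beta}. \tag{14}$$

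The three terms correspond to MGSO, MGTO and MGST. Section 3.2 is devoted to the proofs of the next two results.

**Theorem 3.1.** *There is a constant $C_1$ such that, if $H^2\le\sqrt\beta$,*

$$\|W_{\tau,H}-G^{-1}\|_G\le C_1\gamma(\tau,H). \tag{15}$$

*If also $C_1\gamma(\tau,H)\le1/2$, then $W_{\tau,H}$ is a preconditioner with coarse space $\mathcal U_{k,H}+\mathcal U_{\tau,h}$, and $d_\sigma(W_{\tau,H},G^{-1})\le2C_1\gamma(\tau,H)$.*

There is no restriction on $\tau$. Even when the coarse time grid is too coarse for MGST or MGTO to be useful, the error is $O(H^2/\sqrt\beta)$.

**Theorem 3.2.** *There are constants $c_0\le1/2$ and $c_1$ with the following property. If $2k\le\tau$, $h\le c_0H$ and $H^2\le\min(\tau,\sqrt\beta)$, then every preconditioner $W$ with coarse space $\mathcal U_{k,H}+\mathcal U_{\tau,h}$ satisfies*

$$d_\sigma(W,G^{-1})\ge c_1\gamma(\tau,H). \tag{16}$$

For $(\tau,H)=(2k,2h)$, the operator (14) costs more than any one of its terms. The savings arise in Section 3.3, where the product order allows much coarser grids.

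### 3.2. Three-grid analysis

#### 3.2.1. Mixed differences of the Hessian

In this subsection $J_0,J_1$ are accretive and $B_0,B_1$ are bounded, symmetric and positive semidefinite. Neither $J_0,J_1$ nor $B_0,B_1$ are assumed to commute with each other. Set $N_{ab}=K_{ab}^*K_{ab}$ and $G_{ab}=\beta I+N_{ab}$. All our upper bounds of product type rest on the following estimate.

**Proposition 3.3.** *We have*

$$\|N_{11}-N_{10}-N_{01}+N_{00}\|\le6\,\|\delta J\|\,\|\delta B\|. \tag{17}$$

*Proof.* By continuity we may assume that $B_0,B_1$ are coercive. Introduce the symmetric operator
$$F=X^*BX=K^*X=X^*K.$$
Using both forms of (9),

$$\begin{aligned}N_{a1}-N_{a0}&=K_{a0}^*(K_{a1}-K_{a0})+(K_{a1}-K_{a0})^*K_{a1}\\&=F_{a0}\,\delta B\,X_{a1}+(F_{a1}\,\delta B\,X_{a0})^*.\end{aligned} \tag{18}$$

It therefore suffices to bound, for $b,b'\in\{0,1\}$, the operator

$$F_{1b}\,\delta B\,X_{1b'}-F_{0b}\,\delta B\,X_{0b'}=(F_{1b}-F_{0b})\,\delta B\,X_{1b'}+F_{0b}\,\delta B\,(X_{1b'}-X_{0b'}) \tag{19}$$

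by $3\|\delta J\|\|\delta B\|$. We have
$$F_{1b}-F_{0b}=X_{1b}^*(K_{1b}-K_{0b})+(K_{1b}-K_{0b})^*X_{0b}.$$
By Lemma 2.2, the first term on the right of (19) thus has norm at most $2\|\delta J\|\|\delta B\|$.

In the second term, $X_{1b'}-X_{0b'}$ need not be small. However, $F_{0b}=X_{0b}^*Y_{0b}J_0$ contains a factor $J_0$, which commutes with $\delta B$. By (10),
$$F_{0b}\,\delta B\,(X_{1b'}-X_{0b'})=X_{0b}^*Y_{0b}\,\delta B\,X_{0b'}\,\delta J\,Y_{1b'}.$$
This has norm at most $\|\delta J\|\|\delta B\|$. $\square$

Next we pass to the inverses. The first two estimates below are of a type familiar from regularized ill-posed problems [12, 18]. The third uses Proposition 3.3.

**Lemma 3.4.** *Assume $\|J_a-J_k\|\le\mu\sqrt\beta$ and $\|B_b-B_h\|\le\mu\sqrt\beta$ for $a,b\in\{0,1\}$. Then*

$$(1+2\mu)^{-2}G\le G_{ab}\le(1+2\mu)^2G, \tag{20}$$

*and, with $C_\mu$ depending only on $\mu$,*

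$$\|G_{1b}^{-1}-G_{0b}^{-1}\|_G\le C_\mu\frac{\|\delta J\|}{\sqrt\beta},\qquad\|G_{a1}^{-1}-G_{a0}^{-1}\|_G\le C_\mu\frac{\|\delta B\|}{\sqrt\beta}, \tag{21}$$

$$\|G_{11}^{-1}-G_{10}^{-1}-G_{01}^{-1}+G_{00}^{-1}\|_G\le C_\mu\frac{\|\delta J\|\,\|\delta B\|}{\beta}. \tag{22}$$

*Proof.* The number $(G_{ab}u,u)^{1/2}$ is the norm of $(\sqrt\beta u,K_{ab}u)$ in $\mathcal U\times\mathcal U$. By (11) it differs from $(Gu,u)^{1/2}$ by at most $2\mu\sqrt\beta\|u\|$. Both numbers are at least $\sqrt\beta\|u\|$, which proves (20).

Put $\widehat G_{ab}=G^{-1/2}G_{ab}G^{-1/2}$ and $R_{ab}=\widehat G_{ab}^{-1}=G^{1/2}G_{ab}^{-1}G^{1/2}$. Then
$$\|R_{ab}\|\le(1+2\mu)^2,\qquad\|K_{ab}G^{-1/2}\|\le1+2\mu,\qquad\|G^{-1/2}\|\le\beta^{-1/2}.$$
Splitting a difference of Hessians as in the first line of (18) gives
$$\|\widehat G_{ab}-\widehat G_{a'b'}\|\le2(1+2\mu)\beta^{-1/2}\|K_{ab}-K_{a'b'}\|.$$
Now (21) follows from (11) and the resolvent identity.

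Finally, let $E_a=\widehat G_{a1}-\widehat G_{a0}$, so that $R_{a0}-R_{a1}=R_{a1}E_aR_{a0}$. The difference between the cases $a=1$ and $a=0$ is
$$(R_{11}-R_{01})E_1R_{10}+R_{01}(E_1-E_0)R_{10}+R_{01}E_0(R_{10}-R_{00}).$$
The outer terms are bounded by $C_\mu\|\delta J\|\|\delta B\|/\beta$, by the estimates just proved. So is the middle term, since (17) gives $\|E_1-E_0\|\le6\|\delta J\|\|\delta B\|/\beta$. $\square$

For large time steps we need an estimate that does not require $J$ to be close to $J_k$.

**Lemma 3.5.** *Let $M_b=\sqrt\beta I+B_b$. Then*

$$\|M_0(G_{a1}^{-1}-G_{a0}^{-1})M_1\|\le\tfrac92\beta^{-1/2}\|\delta B\|. \tag{23}$$

*Proof.* Again we may assume that $B_0,B_1$ are coercive. The operator $B_b$ commutes with $X_{ab}$ and $G_{ab}$, and $F_{ab}B_b=N_{ab}$. Thus
$$X_{ab}G_{ab}^{-1}M_b=(\sqrt\beta X_{ab}+K_{ab})G_{ab}^{-1},\qquad F_{ab}G_{ab}^{-1}M_b=(\sqrt\beta X_{ab}^*K_{ab}+N_{ab})G_{ab}^{-1}.$$
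The spectral theorem gives $\|G_{ab}^{-1}\|\le\beta^{-1}$, $\|K_{ab}G_{ab}^{-1}\|\le\frac12\beta^{-1/2}$ and $\|N_{ab}G_{ab}^{-1}\|\le1$. Hence the two displayed operators have norms at most $\frac32\beta^{-1/2}$ and $\frac32$, respectively. Inserting (18) into
$$G_{a1}^{-1}-G_{a0}^{-1}=-G_{a0}^{-1}(N_{a1}-N_{a0})G_{a1}^{-1}$$
yields (23). $\square$

#### 3.2.2. The upper bound

*Proof of Theorem 3.1.* Take $J_1=J_k$, $J_0=J_\tau$, $B_1=B_h$ and $B_0=B_H$. By (7), $\|\delta J\|\le C\tau$ and $\|\delta B\|\le CH^2\le C\sqrt\beta$. Moreover,

$$G^{-1}-W_{\tau,H}=(G_{11}^{-1}-G_{10}^{-1})-(G_{01}^{-1}-G_{00}^{-1}). \tag{24}$$

If $\tau\le\sqrt\beta$, then (15) follows from (22).

Suppose $\tau>\sqrt\beta$. By (11),
$$\|G^{1/2}u\|\le\|M_1u\|\le(1+\beta^{-1/2}\|\delta B\|)\|M_0u\|\le C\|M_0u\|.$$
Thus $\|G^{1/2}M_b^{-1}\|\le C$ for $b=0,1$. By Lemma 3.5, each bracket in (24) has $\|\cdot\|_G$-norm at most $CH^2/\sqrt\beta$. This proves (15).

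The last assertion follows from (13) and the fact that the coefficients in (14) sum to one. $\square$

**Remark 1.** The proof uses only Lemmas 2.1–2.3. It therefore applies also to nested nonuniform time partitions, with $\tau$ the largest coarse step, and to elements of higher degree in space.

#### 3.2.3. The lower bound

Fix a nonzero function $\hat\psi$ on $(0,1)$ that is a polynomial of degree at most $r$ on each half and is orthogonal to all polynomials of degree at most $r$. It exists by a dimension count. Let $\Psi_\tau$ be the span of its rescaled copies on the intervals of the grid with step $\tau$. Then
$$\Psi_\tau\subset S_{\tau/2},\qquad\Psi_\tau\perp S_\tau,\qquad\dim\Psi_\tau=T/\tau.$$

**Lemma 3.6.** *If $2k\le\tau$, $\lambda\ge0$ and $\psi\in\Psi_\tau$, then*

$$\|(I+\lambda J_k)^{-1}J_k\psi\|\ge\frac{c\,\|\psi\|}{\tau^{-1}+\lambda}. \tag{25}$$

*Proof.* Let $\Pi$ be the orthogonal projection that subtracts the mean on each interval of the $\tau$-grid. Poincaré's inequality and (7) give $\|\Pi J_k\|\le C\tau$.

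We claim that $\|\Pi J_k\psi\|\ge c\tau\|\psi\|$. At the nodes of the $\tau$-grid we have $J_k\psi=J_{\rm ex}\psi=0$, so the intervals decouple. By scaling, it suffices to treat $T=\tau=1$, $\psi=\hat\psi$ and $k=2^{-p}$ with $p\ge1$. The function $J_k\hat\psi$ vanishes at $t=1$. It is not identically zero, because $b_k(J_k\hat\psi,\hat\psi)=\|\hat\psi\|^2$. Hence $\|\Pi J_k\hat\psi\|>0$ for each $p$. By (7) these numbers converge to $\|\Pi J_{\rm ex}\hat\psi\|>0$, which proves the claim.

For $\eta=(I+\lambda J_k)^{-1}J_k\psi$ we have $J_k\psi=\eta+\lambda J_k\eta$. Applying $\Pi$ gives $c\tau\|\psi\|\le(1+C\lambda\tau)\|\eta\|$. $\square$

**Lemma 3.7.** *There are constants $C_2$ and $c_0\le1/2$ such that the following hold.*

*(a) If $2h\le H$ and $n=\dim V_0^H$, then $cH^{-2}\le\lambda_{n+1}\le C_2H^{-2}$.*

*(b) If $h\le c_0H$, then every eigenpair $(\lambda,\phi)=(\lambda_i,\phi_i)$ with $\lambda H^2\le C_2$ satisfies $\operatorname{dist}_{L^2}(\phi,V^H)\ge c\lambda H^2$.*

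*Proof.* (a) Since $B_H$ has rank $n$, we have $\lambda_{n+1}^{-1}\le\|B_h-B_H\|\le CH^2$. The upper bound follows from the min-max principle and the inverse inequality on $V_0^{H/2}\subset V_0^h$, a space of dimension greater than $n$.

(b) We use element bubble functions, as in a posteriori error analysis [20]. Let $v$ be the orthogonal projection of $\phi$ onto $V^H$, and put $\rho=\|\phi-v\|$, so that $\|v\|^2=1-\rho^2$. The function $\chi=\lambda B_{\rm ex}\phi$ satisfies $-\Delta\chi=\lambda\phi$ and, by (7), $\|\chi-\phi\|\le C\lambda h^2$.

On each simplex of the $H$-mesh, let $z$ be $v$ times the square of the product of the barycentric coordinates. Both $z$ and $\nabla z$ vanish on the element boundaries. Scaling gives
$$\|z\|\le1,\qquad\|\Delta z\|\le CH^{-2},\qquad(v,z)\ge c\|v\|^2.$$
Since $v$ is harmonic on each element, two integrations by parts yield
$$\lambda\big(c(1-\rho^2)-\rho\big)\le\lambda(\phi,z)=-(\chi-v,\Delta z)\le CH^{-2}(\rho+\lambda h^2).$$
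Divide by $\lambda$ and use $\rho^2\le\rho\le C_2\rho/(\lambda H^2)$. This gives
$$c\le C\frac{\rho}{\lambda H^2}+C\frac{h^2}{H^2}.$$
The assertion follows if $c_0$ is small enough. $\square$

*Proof of Theorem 3.2.* Let $\varepsilon=d_\sigma(W,G^{-1})$ and $s=\min(\tau,\sqrt\beta)$. Since $\gamma(\tau,H)\le1$, we may assume $\varepsilon\le1$.

Let $\widetilde H$ be the largest mesh size with $\widetilde H^2\le s$. Then $\widetilde H\ge H$, and $\widetilde H^2>s/4$ by (4). Lemma 3.7(a), applied to $\widetilde H$, supplies an eigenpair $(\lambda,\phi)$ with $c/s\le\lambda\le C/s$ and $\lambda H^2\le C_2$. Let $v$ be the orthogonal projection of $\phi$ onto $V^H$, and take $\psi\in\Psi_\tau$ with $\|\psi\|=1$. Lemmas 3.6 and 3.7(b) give

$$\rho:=\|\phi-v\|\ge cH^2/s,\qquad\alpha:=\|(I+\lambda J_k)^{-1}J_k\psi\|\ge cs. \tag{26}$$

Set $u=\psi\otimes\phi$ and $w=\psi\otimes(\phi-v)$. The function $w$ is orthogonal to both $\mathcal U_{k,H}$ and $\mathcal U_{\tau,h}$, so $W^{-1}w=\beta w$. By Lemma 2.3,
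$$((G-W^{-1})u,w)=(K_{k,h}^*K_{k,h}u,w)=\alpha^2\rho^2.$$
On the other hand, $e^{-\varepsilon}G\le W^{-1}\le e^\varepsilon G$ implies
$$((G-W^{-1})u,w)\le(e^\varepsilon-1)(Gu,u)^{1/2}(Gw,w)^{1/2}\le C\varepsilon\sqrt{\beta+\alpha^2}\,\sqrt\beta\,\rho.$$
The quotient $\alpha^2/\sqrt{\beta+\alpha^2}$ increases with $\alpha$. Using (26) and $s\le\sqrt\beta$, we conclude that
$$\varepsilon\ge\frac{c\,\alpha^2\rho}{\sqrt{\beta(\beta+\alpha^2)}}\ge c\,\frac{s^2}{\beta}\,\frac{H^2}{s}=c\,\gamma(\tau,H).\qquad\square$$

**Remark 2.** Proposition 3.3 has no analogue for the solution operators. Let $2k\le\tau$, $2h\le H$ and $n=\dim V_0^H$. Choose nonzero $\psi\in\Psi_\tau$ and $\chi\in\operatorname{span}(\phi_1,\dots,\phi_{n+1})$ with $\chi\perp V_0^H$. The three coarse solution operators annihilate $u=\psi\otimes\chi$, whereas (12), (25) and Lemma 3.7(a) give $\|K_{k,h}u\|\ge c\min(\tau,H^2)\|u\|$. The mixed difference of $K$ is therefore not $O(\tau H^2)$.

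### 3.3. The multigrid preconditioner

#### 3.3.1. Construction of the multigrid preconditioner

Let $\bar\tau$ and $\bar H$ be the largest time step and mesh size with $\bar\tau\le\sqrt\beta$ and $\bar H^2\le\sqrt\beta$. By (4), $\bar\tau>\sqrt\beta/2$ and $\bar H^2>\sqrt\beta/4$. The dimension of $\mathcal U_{\bar\tau,\bar H}$ is thus comparable to
$$\nu=T\beta^{-(d+2)/4}.$$

For $L\ge1$ and $0\le j\le L$, set

$$H_j=\max(h,2^{-j}\bar H),\qquad\tau_j=\max(k,2^{-i_j}\bar\tau),\qquad i_j=\begin{cases}2(L-j)+\lceil\log_2(L+1)\rceil,&d=2,\\ \lceil5(L-j)/2\rceil,&d=3.\end{cases} \tag{27}$$

Fine meshes are paired with long time steps, and the maxima ensure that no grid is finer than $(k,h)$. This way of balancing levels is standard for sparse tensor product spaces [6]. Define

$$W_L=G_{\tau_0,H_0}^{-1}+\sum_{j=1}^L\big(G_{\tau_j,H_j}^{-1}-G_{\tau_j,H_{j-1}}^{-1}\big). \tag{28}$$

Let $n_L$ be the sum of the dimensions of the $2L+1$ control spaces in (28). On the orthogonal complement of the sum of these spaces, $W_L=\beta^{-1}I$.

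**Theorem 3.8.** *For all $k,h$ and $0<\varepsilon\le1/2$, there is an $L\le C\ln(1/\varepsilon)$ such that $\|W_L-G^{-1}\|_G\le\varepsilon/2$ and*

$$n_L\le C\nu\begin{cases}\varepsilon^{-1}\ln^2(1/\varepsilon),&d=2,\\ \varepsilon^{-3/2},&d=3.\end{cases} \tag{29}$$

*In particular, $W_L$ is positive definite and $d_\sigma(W_L,G^{-1})\le\varepsilon$.*

To compare with MGSO, suppose $h^2\le\sqrt\beta/2$ and take $\varepsilon=h^2/\sqrt\beta$. Then (29) becomes

$$n_L\le C\frac{T}{\sqrt\beta}\,h^{-d}, \tag{30}$$

with an additional factor $\ln^2(\sqrt\beta/h^2)$ if $d=2$. The first coarse level of MGSO has size comparable to $(T/k)h^{-d}$. For fixed $T$ and $\beta$, we thus obtain the order $h^2$, uniformly in $k$, with as many coarse unknowns as a bounded number of stationary problems, up to the logarithms for $d=2$.

**Theorem 3.9.** *There are constants $\varepsilon_0,c_2$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and assume*

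$$k\le c_2\sqrt{\varepsilon\beta},\qquad h^2\le c_2\,\varepsilon\sqrt\beta. \tag{31}$$

*Let $W$ be a preconditioner with coarse space $\mathcal Z$ and $d_\sigma(W,G^{-1})\le\varepsilon$.*

*(a) In all cases, $\dim\mathcal Z\ge c\nu\varepsilon^{-(d+2)/4}$.*

*(b) If $\mathcal Z$ is a sum of spaces $\mathcal U_{\tau',H'}$, then $\dim\mathcal Z\ge c\nu\varepsilon^{-1}\ln(1/\varepsilon)$ for $d=2$, and $\dim\mathcal Z\ge c\nu\varepsilon^{-3/2}$ for $d=3$.*

*(c) If $\mathcal Z$ is a single space $\mathcal U_{\tau',H'}$, then $\dim\mathcal Z\ge c\nu\varepsilon^{-(d+1)/2}$.*

Part (a) includes the span of the dominant eigenvectors of $G$. In two dimensions and under (31), computing these eigenvectors could reduce the coarse dimension of (28) by at most a factor $C\ln^2(1/\varepsilon)$. This holds already for cG(1)dG(0).

#### 3.3.2. Analysis

*Proof of Theorem 3.8.* By (7) and (27),
$$\|J_{\tau_j}-J_k\|\le C2^{-i_j}\sqrt\beta,\qquad\|B_{H_j}-B_h\|\le C4^{-j}\sqrt\beta.$$
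These bounds include the cases $\tau_j=k$ and $H_j=h$, in which the left sides vanish. Hence Lemma 3.4 applies on all levels with one constant $\mu$. By telescoping,

$$\begin{aligned}G^{-1}-W_L={}&\big(G_{k,h}^{-1}-G_{k,H_L}^{-1}\big)+\big(G_{k,H_0}^{-1}-G_{\tau_0,H_0}^{-1}\big)\\&+\sum_{j=1}^L\big(G_{k,H_j}^{-1}-G_{k,H_{j-1}}^{-1}-G_{\tau_j,H_j}^{-1}+G_{\tau_j,H_{j-1}}^{-1}\big).\end{aligned}$$

Apply (21) to the first two brackets and (22) to the others. Counting unknowns as well, we obtain
$$\|G^{-1}-W_L\|_G\le C\Big(4^{-L}+\sum_{j=0}^L2^{-i_j}4^{-j}\Big),\qquad n_L\le C\nu\sum_{j=0}^L2^{i_j+dj}.$$

For $d=2$,
$$2^{-i_j}4^{-j}\le\frac{4^{-L}}{L+1},\qquad2^{i_j+2j}\le2(L+1)4^L.$$
For $d=3$,
$$2^{-i_j}4^{-j}\le4^{-L}2^{-(L-j)/2},\qquad2^{i_j+3j}\le2\cdot8^L2^{-(L-j)/2}.$$
In both cases the error is at most $C4^{-L}$. The size $n_L$ is at most $C\nu(L+1)^24^L$ for $d=2$ and $C\nu8^L$ for $d=3$. Choose the smallest $L\ge1$ for which the error bound is at most $\varepsilon/2$, and use (13). $\square$

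*Proof of Theorem 3.9.* (a) For $j\ge0$ let $\tau=4^{-j}\bar\tau$, $H=2^{-j}\bar H$ and $n=\dim V_0^H$. If $2k\le\tau$ and $2h\le H$, then (12), (25) and Lemma 3.7(a) give a constant $c_3$ such that
$$\|K_{k,h}u\|^2\ge c_316^{-j}\beta\|u\|^2\qquad\forall u\in\mathcal E:=\Psi_\tau\otimes\operatorname{span}(\phi_1,\dots,\phi_n).$$
Take the largest $j$ with $c_316^{-j}>2\varepsilon$, which exists if $\varepsilon_0$ is small. Both $\tau$ and $H^2$ are then comparable to $\sqrt{\varepsilon\beta}$. Hence (31), with $c_2$ small, ensures $2k\le\tau$ and $2h\le H$.

If a nonzero $u\in\mathcal E$ were orthogonal to $\mathcal Z$, we would have $W^{-1}u=\beta u$ and
$$e^\varepsilon\ge\frac{(Gu,u)}{\beta\|u\|^2}>1+2\varepsilon,$$
which is false for $\varepsilon\le1$. Therefore
$$\dim\mathcal Z\ge\dim\mathcal E\ge c\nu2^{(d+2)j}\ge c\nu\varepsilon^{-(d+2)/4}.$$

(b) Let $\ell$ be the largest integer with $c_14^{-\ell}\ge8\varepsilon$, where $c_1$ is the constant in (16). Then $4^\ell$ is comparable to $\varepsilon^{-1}$, and $\ell\ge1$ for small $\varepsilon_0$. For each integer $j$ with $\ell/2<j\le\ell$, consider

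$$\tau=4^{j-\ell}\bar\tau,\qquad H=2^{-j}\bar H. \tag{32}$$

Since $2j-\ell\ge1$, we have $H^2\le\tau\le\sqrt\beta$. Also $\tau\ge c\sqrt{\varepsilon\beta}$ and $H^2\ge c\varepsilon\sqrt\beta$. Thus (31), with $c_2$ small, gives the other hypotheses of Theorem 3.2. Moreover,
$$c_1\gamma(\tau,H)>c_14^{-\ell}/8\ge\varepsilon.$$
By that theorem, $\mathcal Z$ is not contained in $\mathcal U_{k,H}+\mathcal U_{\tau,h}$. One of its summands must therefore have $\tau'<\tau$ and $H'<H$. It follows that $\Psi_\tau\otimes V^H\subset\mathcal Z$.

These subspaces are mutually orthogonal for different $j$, so
$$\dim\mathcal Z\ge c\nu\sum_{\ell/2<j\le\ell}4^{\ell-j}2^{dj}.$$
The sum is at least $\ell4^\ell/2$ for $d=2$ and at least $8^\ell$ for $d=3$.

(c) The single grid must satisfy $\tau'<\tau$ and $H'<H$ for every pair in (32). The choices $j=\lfloor\ell/2\rfloor+1$ and $j=\ell$ give $\tau'<4\cdot2^{-\ell}\bar\tau$ and $H'<2^{-\ell}\bar H$. Hence $\dim\mathcal Z\ge c\nu2^{(d+1)\ell}\ge c\nu\varepsilon^{-(d+1)/2}$. $\square$

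## 4. Implementation and complexity

The terms of (28) can be evaluated independently of one another. Each has the form

$$G_{\tau,H}^{-1}f=\beta^{-1}(f-\pi_{\tau,H}f)+\big(G_{\tau,H}|_{\mathcal U_{\tau,H}}\big)^{-1}\pi_{\tau,H}f, \tag{33}$$

so it requires an ordinary cG(1)dG($r$) control problem on a tensor product grid.

These problems need not be solved exactly. Write $K=K_{\tau,H}$ and, following the matching strategy of Pearson, Stoll and Wathen [17], set
$$P=(\sqrt\beta I+K)^*(\sqrt\beta I+K)=G_{\tau,H}+\sqrt\beta(K+K^*).$$
Testing (5) with $y$ shows that $K$ is accretive. Together with the Cauchy–Schwarz inequality, this gives $G_{\tau,H}\le P\le2G_{\tau,H}$. Furthermore,
$$(\sqrt\beta I+K)^{-1}=\beta^{-1/2}I-\beta^{-1}K(I+\beta^{-1/2}K)^{-1},$$
and $K(I+\beta^{-1/2}K)^{-1}$ is the discrete solution operator of $\partial_t-\Delta+\beta^{-1/2}$. Applying $P^{-1}$ therefore takes two parabolic solves on the grid $(\tau,H)$.

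**Proposition 4.1.** *In the setting of Theorem 3.8, replace each coarse solve in (33) by $p$ Richardson steps with preconditioner $\frac43P^{-1}$ and initial guess zero. There is a $p\le C\ln(1/\varepsilon)$ for which the resulting operator $\widetilde W_L$ is symmetric positive definite and $d_\sigma(\widetilde W_L,G^{-1})\le2\varepsilon$.*

*Proof.* On $\mathcal U_{\tau,H}$, the iteration operator $D=I-\frac43P^{-1}G_{\tau,H}$ is symmetric in the $G_{\tau,H}$ inner product, with spectrum in $[-\frac13,\frac13]$. The approximate inverse $(I-D^p)G_{\tau,H}^{-1}$ is thus symmetric, and its error in the norm $\|\cdot\|_{G_{\tau,H}}$ is at most $3^{-p}$. By (20),
$$\|\widetilde W_L-W_L\|_G\le C(2L+1)3^{-p}.$$
Choose $p$ so that this is at most $\varepsilon/2$, and apply Theorem 3.8 and (13). $\square$

Assume, as in [4], that parabolic solves and mass matrix solves have a cost proportional to the number of unknowns. The solves in one application of $\widetilde W_L$ then cost $O(n_L\ln(1/\varepsilon))$.

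The grid transfers cost $O(\dim\mathcal U_{k,h})$. Indeed, after dropping the vanishing terms of (28) with $H_j=H_{j-1}$, one restricts the load vector successively in space and then, on each spatial level, in time. The costs form a geometric series, and prolongation is the transposed process.

For the choice of $\varepsilon$ in (30), the cost of all solves in the preconditioner, divided by that of one multiplication by $G$, is $O(k/\sqrt\beta)$ up to logarithms. For the multigrid preconditioners of [4], this ratio is bounded below by a positive constant.

## 5. Conclusions and future work

Semi-coarsening in time becomes useful when it is combined with the other two strategies, because the mixed differences of the reduced Hessian are bounded in operator norm by the product of the temporal and spatial errors. As a result, a preconditioner can have the order of MGSO without keeping all the time steps on its coarse levels.

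Several questions remain. In two dimensions, one logarithm separates Theorem 3.8 from Theorem 3.9(b). Theorem 3.2 requires a sufficiently large spatial coarsening factor, so it does not establish sharpness for $H=2h$. The proof of Proposition 3.3 needs a symmetric, time-independent spatial operator and observation on all of $Q$, and we have not treated the Crank–Nicolson discretization of [4]. Finally, we report no numerical experiments, and the grid sizes at which the asymptotic savings appear in computing time remain to be measured.
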